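\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,graphicx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\adots}{\reflectbox{$\ddots$}}

\begin{document}

\title{$H_2$ Performance of Undirected Consensus Networks with Memory: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that mix current information with information stored $\theta$ steps earlier can resist noise better than memoryless agents.
Wang, Liu, Xiao, Duan, and Zheng expressed the $H_2$ performance of such a network through linear systems whose size grows with $\theta$.
When the two kinds of information have equal weight, they also found the optimal memory depth in two ranges of the coupling gain.
This paper gives a short proof of these results in the same setting: a connected undirected graph and a gain in $(0,2/\lambda_n)$, where $\lambda_n$ is the largest Laplacian eigenvalue.
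Up to lag $\theta$, the correlations of each disagreement mode are a sum of two geometric sequences.
The mode therefore contributes $(1+sq^\theta)/[\Delta(1-sq^\theta)]$ to the metric, where $\Delta$, $s$, and $q$ are explicit and independent of $\theta$.
Comparing depths amounts to comparing powers of $q$, which extends the optimal-depth result, in the same two gain ranges, to every memory factor in $(0,1)$.
The original matrix and continued-fraction expressions are proved as well.
\end{abstract}

\section{Introduction}\label{Sec:1}
\IEEEPARstart{N}{oise} prevents a multi-agent network from reaching exact agreement, and the disagreement that remains is measured by a squared $H_2$ norm.
For memoryless protocols on undirected graphs, this metric is an explicit sum over the Laplacian spectrum \cite{Xiao2007,Young2010}.
Such formulas are valuable because the effect of a design parameter can be read from them.

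Memory provides further design parameters.
Yi et al.\ \cite{Yi2021} and Dai et al.\ \cite{Dai2021} optimized them for convergence speed.
Wang et al.\ \cite{Wang2026} turned to robustness, using a protocol with memory factor $\alpha$, coupling gain $\beta$, and memory depth $\theta$.
Their main theorem \cite[Theorem~2]{Wang2026} expresses the $H_2$ metric through one linear system of order $\lfloor\frac{\theta+1}{2}\rfloor$ per mode.
The proof forms the controllability Gramian of an augmented system, shows that it is block Toeplitz, and applies five families of row operations in separate cases.
For $\alpha=\frac12$, a second elimination and a set of inequalities for continued fractions then lead to the optimal depth \cite[Corollaries~1 and~2]{Wang2026}.
For other memory factors, the depths are compared numerically.
We know of no other proof of these results.

The closest earlier techniques concern scalar stochastic delay equations.
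K\"uchler and Mensch \cite{Kuchler1992} computed the stationary covariance in continuous time by solving its Yule--Walker equation on one delay interval.
Ohira \cite{Ohira1997} did the same for a delayed random walk, using two geometric sequences with reciprocal ratios.
His recursion is \eqref{eq:YW} below with $\nu=1$, a value outside our range.
For discrete-time consensus with communication delays, Ballotta et al.\ \cite{Ballotta2023} obtained recursive variance formulas from Yule--Walker equations.
Our constants $1/\Delta$ and $q$ are also known in another role, as the variance and a lag-one correlation of a planar autoregression; see \cite[Lemma~2.1]{Baran2008}.
Thus we claim no novelty for solving correlation equations by two exponentials.
We show that a suitably normalized solution of this kind makes the machinery of \cite{Wang2026} unnecessary.

For connected undirected graphs, $\alpha\in(0,1)$, and $\beta\in(0,\frac{2}{\lambda_n})$, this paper contributes the following:
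\begin{itemize}
\item[1)] We prove \cite[Theorem~2]{Wang2026}, including the uniqueness assertion, directly from two scalar identities.
Its additional hypothesis that the network reaches consensus is shown to hold automatically.
\item[2)] The same identities give one closed formula for all memory depths and memory factors, with no case distinction.
\item[3)] This formula proves all statements of \cite[Corollary~2]{Wang2026} without the restriction $\alpha=\frac12$.
In particular, the most remote memory is optimal if $\beta\le\frac{1}{\lambda_n}$, and the most recent memory is optimal if $\beta\ge\frac{1}{\lambda_2}$, where $\lambda_2$ is the smallest positive Laplacian eigenvalue.
\end{itemize}
No result of \cite{Wang2026} is used in the proofs.

Sections \ref{Sec:2} and \ref{Sec:3} introduce the tools and the model.
Section \ref{Sec:4} contains the main results, Section \ref{Sec:5} draws two further consequences, and Section \ref{Sec:6} concludes.
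Three short verifications are placed in the appendices.

\textbf{Notations}:
We write $\mathbb{N}=\{0,1,\dots\}$, $\mathbb{N}^+=\{1,2,\dots\}$, and $\mathcal{I}_{a,b}=\{k\in\mathbb{Z}:a\le k\le b\}$.
The identity matrix is $I_n$, the all-one vector is $\mathbf{1}_n$, and $\Psi=I_n-\frac1n\mathbf{1}_n\mathbf{1}_n^\top$.
The Frobenius norm is $\|\cdot\|_F$, and $\mathbf{j}^2=-1$.
The unit impulse $\delta(t)$ equals $1$ at $t=0$ and $0$ elsewhere.
We use the convention $0^0=1$.

\section{Preliminaries}\label{Sec:2}
Throughout, $\mathcal{G}$ is a connected undirected graph on $n\ge2$ vertices, with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$.
The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.
We fix corresponding orthonormal eigenvectors $p_1=\mathbf{1}_n/\sqrt n,p_2,\dots,p_n$, so that $\Psi=\sum_{i=2}^np_ip_i^\top$.

\begin{definition}\label{def:H2}
For a transfer matrix $T(z)=\sum_{t\ge0}G(t)z^{-t}$ with exponentially decaying coefficients, the $H_2$ norm is given by
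\begin{equation*}
\|T(z)\|_2^2=\frac{1}{2\pi}\int_0^{2\pi}\|T(e^{\mathbf{j}\upsilon})\|_F^2\,\mathrm{d}\upsilon=\sum_{t\ge0}\|G(t)\|_F^2,
\end{equation*}
where the second equality is Parseval's identity.
\end{definition}

\begin{definition}\label{def:const}
For $\alpha\in(0,1)$ and $\phi\in(-1,1)$, put
\begin{gather*}
\nu=\alpha\phi,\qquad \mu=(1-\alpha)\phi,\qquad \zeta=2\nu\mu,\qquad \eta=\nu^2+\mu^2-1,\\
\Delta=\sqrt{\eta^2-\zeta^2},\qquad s=\frac{\zeta}{\Delta-\eta},\qquad q=\nu+\mu s.
\end{gather*}
\end{definition}

\begin{lemma}\label{lem:const}
These constants satisfy $\eta<0<\Delta$ and
\begin{equation}\label{eq:const}
\eta+\zeta s=-\Delta,\qquad \zeta+\eta s=\Delta s,\qquad (\mu+\nu s)q=s.
\end{equation}
If $\phi\ne0$, then $0<s<1$, $0<|q|<1$, and $q$ has the sign of $\phi$.
If $\phi=0$, then $s=q=0$ and $\Delta=1$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:const}.
\end{proof}

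\section{Problem statement}\label{Sec:3}
In the model of \cite{Wang2026}, agent $i\in\mathcal{I}_{1,n}$ updates its scalar state by
\begin{equation}\label{eq:model}
\begin{aligned}
x_i(t+1)&=\alpha\varphi_i(t)+(1-\alpha)\varphi_i(t-\theta)+\omega_i(t),\\
\varphi_i(t)&=x_i(t)+\beta\sum_{j}a_{ij}[x_j(t)-x_i(t)].
\end{aligned}
\end{equation}
Here $\omega=[\omega_1,\dots,\omega_n]^\top$ is zero-mean white noise with covariance $I_n$.
The accessible memory depths are $\theta\in\mathcal{I}_{1,\hat\theta}$ for a given $\hat\theta\in\mathbb{N}^+$.
We also allow $\theta=0$, for which \eqref{eq:model} is the memoryless protocol whatever the value of $\alpha$.

The consensus error is $\epsilon(t)=\Psi x(t)$.
Consensus means that, without noise, $\epsilon(t)\to0$ for all initial states $x(-\theta),\dots,x(0)$.
Let $T_{\alpha,\beta,\theta}(z)$ be the transfer matrix from $\omega$ to $\epsilon$.
The $H_2$ performance metric is
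\begin{equation*}
\rho_\theta=\|T_{\alpha,\beta,\theta}(z)\|_2^2,
\end{equation*}
which is the steady-state value of $\mathbb{E}[\epsilon(t)^\top\epsilon(t)]$.
The problem is to compute $\rho_\theta$ and to minimize it over $\mathcal{I}_{1,\hat\theta}$.

\section{Main results}\label{Sec:4}
Section \ref{subsec:cons} splits the network into scalar modes and settles their stability.
Section \ref{subsec:rob} computes the metric and compares the memory depths.

\subsection{Consensus Analysis}\label{subsec:cons}
Let $\beta\in(0,\frac{2}{\lambda_n})$, so that $\phi_i=1-\beta\lambda_i\in(-1,1)$ for $i\in\mathcal{I}_{2,n}$.
A subscript $i$ on a constant of Definition \ref{def:const} means that it is evaluated at $\phi=\phi_i$.
With $y_i=p_i^\top x$, the model \eqref{eq:model} gives
\begin{equation}\label{eq:mode}
y_i(t+1)=\nu_iy_i(t)+\mu_iy_i(t-\theta)+p_i^\top\omega(t),\qquad \epsilon(t)=\sum_{i=2}^ny_i(t)p_i.
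\end{equation}
Each of these modes satisfies $|\nu_i|+|\mu_i|=|\phi_i|<1$, the classical condition for stability at every delay \cite{Clark1976}.

\begin{theorem}\label{thm:cons}
Let $\alpha\in(0,1)$, $\beta\in(0,\frac{2}{\lambda_n})$, and $\theta\in\mathbb{N}$.
Without noise, the modes $y_2,\dots,y_n$ decay exponentially, so the network \eqref{eq:model} reaches consensus.
\end{theorem}
\begin{proof}
See Appendix \ref{app:cons}.
\end{proof}

This contains \cite[Theorem~1]{Wang2026}, which states that, for these gains, consensus at depth $\theta+1$ implies consensus at depth $\theta$.

\subsection{Robustness Analysis}\label{subsec:rob}
Fix $i\in\mathcal{I}_{2,n}$.
We omit the index $i$ whenever a single mode is considered.
Define the impulse response $g:\mathbb{Z}\to\mathbb{R}$ of the mode by
\begin{equation}\label{eq:g}
g(t)=\nu g(t-1)+\mu g(t-\theta-1)+\delta(t),\qquad g(t)=0\ \text{ for }t<0.
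\end{equation}
It decays exponentially by Theorem \ref{thm:cons}, so the correlations $r_k=r_k^{[i]}=\sum_{t\in\mathbb{Z}}g(t)g(t-k)$ are finite.
They obey the following Yule--Walker equations, which appear in \cite{Wang2026} as relations between Gramian entries.

\begin{lemma}\label{lem:YW}
Under the assumptions of Theorem \ref{thm:cons}, we have $\rho_\theta=\sum_{i=2}^nr_0^{[i]}$, and each mode satisfies
\begin{gather}
r_k=\nu r_{k-1}+\mu r_{\theta+1-k},\qquad k\in\mathcal{I}_{1,\theta},\label{eq:YW}\\
\eta r_0+\zeta r_\theta=-1.\label{eq:energy}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix \ref{app:YW}.
\end{proof}

To state the theorem of Wang et al., we recall their data.
Let $\mathcal{S}=\{i\in\mathcal{I}_{2,n}:\phi_i\ne0\}$ and $\iota=\lfloor\frac{\theta+1}{2}\rfloor$.
For a mode in $\mathcal{S}$, let $\sigma=1$ if $\theta$ is odd and $\sigma=\phi$ if $\theta$ is even, and put
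\begin{equation*}
\psi=\frac{\nu\zeta}{\eta}-\mu,\qquad \kappa=\mu^2-\nu^2-1,\qquad
\chi_1=\frac{\sigma(\mu^2-\nu^2)}{\mu}-1,\qquad \chi_2=\frac{\sigma\nu}{\mu}.
\end{equation*}
The matrix $\Gamma\in\mathbb{R}^{\iota\times\iota}$ and the vector $\xi\in\mathbb{R}^\iota$ are
\begin{gather*}
\Gamma=-\psi-1,\quad \xi=\frac{\nu}{\eta}\quad(\theta=1),\qquad\qquad
\Gamma=-\phi\psi-1,\quad \xi=\frac{\phi\nu}{\eta}\quad(\theta=2),\\
\Gamma=\begin{bmatrix}
 & & & \nu & -\mu\psi-1\\
 & & \nu & \kappa & \nu\\
 & \adots & \adots & \adots & \\
\nu & \kappa & \nu & & \\
\chi_1 & \chi_2 & & &
\end{bmatrix},\qquad
\xi=\begin{bmatrix}\mu\nu/\eta\\0\\ \vdots\\0\end{bmatrix}\qquad(\theta\ge3).
\end{gather*}
Blank entries are zero, and for $\theta=3,4$ only the first and last rows are present.
Since $\mu^2-\nu^2=(1-2\alpha)\phi^2$, these are exactly the $\Gamma_i$ and $\xi_i$ of \cite[Table~I]{Wang2026}.

\begin{theorem}\label{thm:H2}
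Let $\mathcal{G}$ be connected and undirected, $\alpha\in(0,1)$, and $\beta\in(0,\frac{2}{\lambda_n})$.
\begin{itemize}
\item[1)] For every $\theta\in\mathbb{N}$,
\begin{equation}\label{eq:closed}
\rho_\theta=\sum_{i=2}^n\frac{1}{\Delta_i}\cdot\frac{1+s_iq_i^\theta}{1-s_iq_i^\theta}.
\end{equation}
\item[2)] For every $\theta\in\mathbb{N}^+$ and $i\in\mathcal{S}$, the system $\Gamma_iw=\xi_i$ has a unique solution.
If $w_i$ denotes its last component, then
\begin{equation}\label{eq:matrix}
\rho_\theta=n-1-|\mathcal{S}|+\sum_{i\in\mathcal{S}}\frac{-1-\zeta_iw_i}{\eta_i}.
\end{equation}
\end{itemize}
\end{theorem}

Statement 2) is \cite[Theorem~2]{Wang2026} without its consensus hypothesis.
The two statements are proved independently, and only 1) is needed afterwards.

\begin{proof}
\textbf{Proof of 1).}
Put
\begin{equation*}
c_k=q^k+sq^{\theta-k},\qquad k\in\mathcal{I}_{0,\theta}.
\end{equation*}
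This sequence satisfies \eqref{eq:YW}, because $\nu+\mu s=q$ and $(\mu+\nu s)q=s$ give
\begin{equation*}
\nu c_{k-1}+\mu c_{\theta+1-k}=(\nu+\mu s)q^{k-1}+(\mu+\nu s)q^{\theta+1-k}=c_k.
\end{equation*}
As $c_0>0$, we may form $d_k=r_k-\frac{r_0}{c_0}c_k$, which satisfies \eqref{eq:YW} and has $d_0=0$.
Hence $\max_k|d_k|\le|\phi|\max_k|d_k|$, so $d=0$ and $r_k=\frac{r_0}{c_0}c_k$ on $\mathcal{I}_{0,\theta}$.
Now \eqref{eq:energy} and \eqref{eq:const} yield
\begin{equation*}
-1=\frac{r_0}{c_0}(\eta c_0+\zeta c_\theta)
=r_0\,\frac{(\eta+\zeta s)+(\zeta+\eta s)q^\theta}{1+sq^\theta}
=-r_0\Delta\,\frac{1-sq^\theta}{1+sq^\theta}.
\end{equation*}
Solving for $r_0$ and summing over the modes proves \eqref{eq:closed}.

\textbf{Proof of 2).}
A mode outside $\mathcal{S}$ has $g=\delta$ and contributes $r_0=1$.
For a mode in $\mathcal{S}$, let $m=\theta-\iota=\lfloor\frac\theta2\rfloor$ and $\bar r=[r_{m+1},\dots,r_\theta]^\top$.
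By \eqref{eq:energy}, it suffices to show that $\Gamma\bar r=\xi$ and that $\Gamma$ is nonsingular.

Equation \eqref{eq:YW} at $k=1$, together with \eqref{eq:energy}, gives $r_1=-\psi r_\theta-\nu/\eta$.
For $\theta=1$ this is $\Gamma\bar r=\xi$.
For $\theta\ge2$, substituting it for each occurrence of $r_1$ in $r_\theta=\nu r_{\theta-1}+\mu r_1$ gives the first row of $\Gamma\bar r=\xi$.

Further rows exist only if $\theta\ge3$.
For $k\in\mathcal{I}_{1,\theta-1}$, two instances of \eqref{eq:YW} are $r_{\theta+1-k}=\nu r_{\theta-k}+\mu r_k$ and $r_{k+1}=\nu r_k+\mu r_{\theta-k}$.
Eliminating $r_{\theta-k}$ gives
\begin{equation}\label{eq:reflect}
\mu r_{\theta+1-k}=(\mu^2-\nu^2)r_k+\nu r_{k+1}.
\end{equation}
The left side equals $r_k-\nu r_{k-1}$ by \eqref{eq:YW}.
Thus $\nu r_{k-1}+\kappa r_k+\nu r_{k+1}=0$, which covers all middle rows.
Next, $\sigma r_{\theta-m}=r_{m+1}$: this is trivial for odd $\theta$, and it is \eqref{eq:YW} at $k=m+1$ for even $\theta$.
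So \eqref{eq:reflect} at $k=m+1$, multiplied by $\sigma/\mu$, is the last row.

Finally, a vector annihilated by rows $2,\dots,\iota$ of $\Gamma$ is determined by its first component, as one sees by reading these rows from the bottom and using $\chi_2\ne0$ and $\nu\ne0$.
Such vectors therefore lie on one line; this is also true when $\iota=1$.
The line is spanned by $\bar r$, since $\Gamma\bar r=\xi$ is nonzero exactly in its first component.
It contains $\ker\Gamma$, and $\Gamma\bar r\ne0$.
Hence $\ker\Gamma=\{0\}$.
\end{proof}

We next recover the expression of \cite[Corollary~1]{Wang2026}.
Its continued fractions $\mathscr{H}_j$, denoted there by $\mathscr{F}_j(\phi)$ for odd $\theta$ and $\mathscr{G}_j(\phi)$ for even $\theta$, are generated by
\begin{equation}\label{eq:cf}
\mathscr{H}_0=\frac1\sigma,\qquad \mathscr{H}_{j+1}=\frac2\phi-\frac{1}{\mathscr{H}_j}.
\end{equation}

\begin{corollary}\label{cor:half}
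Let $\alpha=\frac12$, $\beta\in(0,\frac{2}{\lambda_n})$, and $\theta\in\mathbb{N}^+$.
Each mode outside $\mathcal{S}$ contributes $1$ to $\rho_\theta$, and each mode in $\mathcal{S}$ contributes
\begin{equation*}
r_0=\frac{\phi-2\mathscr{H}_{\iota-1}}{(\phi^2-2)\mathscr{H}_{\iota-1}+\phi}\ge1.
\end{equation*}
\end{corollary}
\begin{proof}
Only $\phi\ne0$ needs attention.
Since $\nu=\mu=\phi/2$, Lemma \ref{lem:const} gives $s=q^2$ and $q+q^{-1}=2/\phi$.
Thus $c_k=q^k+q^{\theta+2-k}$.
Extended to all integers $k$, this sequence never vanishes because $0<|q|<1$, and it satisfies
\begin{equation*}
c_{k+1}=\tfrac2\phi c_k-c_{k-1},\qquad c_k=c_{\theta+2-k}.
\end{equation*}
The symmetry gives $c_{m+2}=c_{m+1}$ for odd $\theta$ and $c_{m+2}=c_m$ for even $\theta$.
With the recurrence, it follows in both cases that $c_{m+2}/c_{m+1}=1/\sigma$.
By \eqref{eq:cf} and induction, $\mathscr{H}_j=c_{m+j+2}/c_{m+j+1}$, and so $\mathscr{H}_{\iota-1}=c_{\theta+1}/c_\theta=c_1/c_\theta=r_1/r_\theta$.

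Equation \eqref{eq:YW} at $k=1$ now reads $(2\mathscr{H}_{\iota-1}-\phi)r_\theta=\phi r_0$, which is nonzero because $r_0\ge g(0)^2=1$.
Multiplying \eqref{eq:energy} by $2\mathscr{H}_{\iota-1}-\phi$ gives $[(\phi^2-2)\mathscr{H}_{\iota-1}+\phi]\,r_0=\phi-2\mathscr{H}_{\iota-1}\ne0$.
\end{proof}

The comparison of memory depths needs only \eqref{eq:closed}.
Recall that $\rho_0$ is the metric of the memoryless network.
The case $\alpha=\frac12$ of the next result is \cite[Corollary~2]{Wang2026}.

\begin{corollary}\label{cor:depth}
Let $\alpha\in(0,1)$ and $\beta\in(0,\frac{2}{\lambda_n})$.
\begin{itemize}
\item[1)] For every $\theta\in\mathbb{N}^+$, $\rho_\theta\le\rho_0$.
\item[2)] For every even $\theta$, $\rho_\theta\ge\rho_{\theta+2}$.
\item[3)] For every odd $\theta$,
\begin{equation*}
\begin{cases}
\rho_\theta\ge\rho_{\theta+1}\ge\rho_{\theta+2}, & \text{if }0<\beta\le\frac{1}{\lambda_n},\\
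\rho_\theta\le\rho_{\theta+2}\le\rho_{\theta+1}, & \text{if }\frac{1}{\lambda_2}\le\beta<\frac{2}{\lambda_n}.
\end{cases}
\end{equation*}
\item[4)] For every $\hat\theta\in\mathbb{N}^+$,
\begin{equation*}
\min_{\theta\in\mathcal{I}_{1,\hat\theta}}\rho_\theta=
\begin{cases}
\rho_{\hat\theta}, & \text{if }0<\beta\le\frac{1}{\lambda_n},\\
\rho_1, & \text{if }\frac{1}{\lambda_2}\le\beta<\frac{2}{\lambda_n}.
\end{cases}
\end{equation*}
\end{itemize}
Each inequality in 1)--3) is an equality precisely when $\mathcal{G}$ is complete with equal edge weights and $\beta=\frac{1}{\lambda_2}$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:const}, a summand of \eqref{eq:closed} with $i\notin\mathcal{S}$ equals $1$.
A summand with $i\in\mathcal{S}$ is a strictly increasing function of $q^\theta$, where $0<|q|<1$ and $q$ has the sign of $1-\beta\lambda_i$.
It remains to compare powers of $q$.

We have $q^\theta<q^0$ for $\theta\ge1$, and $q^\theta>q^{\theta+2}$ for even $\theta$.
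This proves 1) and 2).
If $\beta\le\frac{1}{\lambda_n}$, then $q>0$ and $q^\theta$ is strictly decreasing in $\theta$.
If $\beta\ge\frac{1}{\lambda_2}$, then $q<0$, so $q^\theta<q^{\theta+2}<q^{\theta+1}$ for odd $\theta$ and the smallest power is $q^1$.
This proves 3) and 4).

All these comparisons are strict, so equality occurs exactly when $\mathcal{S}=\emptyset$, that is, when $\beta L=\Psi$.
This says that $\mathcal{G}$ is complete with equal weights and $\beta\lambda_2=1$.
\end{proof}

\section{Discussion}\label{Sec:5}
We continue to assume $\alpha\in(0,1)$ and $\beta\in(0,\frac{2}{\lambda_n})$.

\subsection{Limit of Increasing Memory Depth}
Since $|q_i|<1$, formula \eqref{eq:closed} shows that $\rho_\theta$ converges geometrically, with
\begin{equation*}
\lim_{\theta\to\infty}\rho_\theta=\sum_{i=2}^n\frac{1}{\Delta_i}
=\sum_{i=2}^n\frac{1}{\sqrt{(1-\phi_i^2)\,[1-(2\alpha-1)^2\phi_i^2]}}.
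\end{equation*}
The limit is smallest at $\alpha=\frac12$, where it equals $\sum_{i=2}^n(1-\phi_i^2)^{-1/2}$.
This corrects the value $\sum_{i=2}^n2/(2-\phi_i^2)$ given in \cite[Section~V-C]{Wang2026}; the theorems and corollaries of that paper are unaffected.

As an example, take two agents joined by an edge of unit weight, with $\alpha=\frac12$ and $\beta=\frac{1}{10}$.
Then $\phi=\frac45$, $\Delta=\frac35$, $s=\frac14$, and $q=\frac12$.
Formula \eqref{eq:closed} gives $\frac{15}{7},\frac{17}{9},\frac{55}{31},\frac{325}{189}$ for $\theta=1,2,3,4$, in agreement with the explicit expressions for these depths in \cite{Wang2026}.
The limit is $\frac53$, whereas $2/(2-\phi^2)=\frac{25}{17}$.

\subsection{Intermediate Coupling Gains}
If $\frac{1}{\lambda_n}<\beta<\frac{1}{\lambda_2}$, the numbers $q_i$ take both signs, so different modes favor different depths.
Like \cite{Wang2026}, we do not identify the optimal depth in this range.
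However, $q_i^{\theta+1}\le q_i^\theta$ for every even $\theta$, and hence $\rho_{\theta+1}\le\rho_\theta$.
An optimal depth can therefore be found by evaluating \eqref{eq:closed} at the accessible odd depths and at $\hat\theta$.

\section{Conclusion}\label{Sec:6}
For connected undirected graphs and $0<\beta<\frac{2}{\lambda_n}$, we derived the $H_2$ expression of Wang et al.\ from two scalar correlation identities.
The same identities have an explicit solution, in which the memory depth enters each mode only through a power $q^\theta$.
For every memory factor in $(0,1)$, the sign of $q$ then explains why remote memory is optimal when $\beta\le\frac{1}{\lambda_n}$ and recent memory is optimal when $\beta\ge\frac{1}{\lambda_2}$.
The argument relies on an orthonormal Laplacian eigenbasis and does not cover general directed graphs.

\appendices
\section{Proof of Lemma \ref{lem:const}}\label{app:const}
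We have $\zeta\ge0$ and $-\eta-\zeta=1-\phi^2>0$.
Hence $\eta<0<\Delta$ and $0\le s<1$, with $s=0$ exactly when $\phi=0$; in that case $\Delta=1$.
The claims on $q$ follow from $q=\phi[\alpha+(1-\alpha)s]$.
The second identity in \eqref{eq:const} is the definition of $s$.
The first follows from $\zeta s=(\eta^2-\Delta^2)/(\Delta-\eta)=-\eta-\Delta$.
Adding $s$ times the first to the second gives $\zeta(1+s^2)=-2\eta s$, and therefore
\begin{equation*}
(\mu+\nu s)(\nu+\mu s)=\tfrac{\zeta}{2}(1+s^2)+(\eta+1)s=s.
\end{equation*}
This is the third identity. \hfill\qedsymbol

\section{Proof of Theorem \ref{thm:cons}}\label{app:cons}
The characteristic polynomial of a mode in \eqref{eq:mode} is $\gamma^{\theta+1}-\nu\gamma^\theta-\mu$.
If $|\gamma|\ge1$, then $|\nu\gamma^\theta+\mu|\le|\phi||\gamma|^\theta<|\gamma|^{\theta+1}$.
So all its roots lie in the open unit disk. \hfill\qedsymbol

\section{Proof of Lemma \ref{lem:YW}}\label{app:YW}
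By \eqref{eq:mode} and \eqref{eq:g}, $T_{\alpha,\beta,\theta}(z)=\sum_{t\ge0}z^{-t-1}\sum_{i=2}^ng_i(t)p_ip_i^\top$.
Since the $p_i$ are orthonormal, Definition \ref{def:H2} gives $\rho_\theta=\sum_{i=2}^n\sum_tg_i(t)^2=\sum_{i=2}^nr_0^{[i]}$.

To obtain \eqref{eq:YW}, multiply \eqref{eq:g} by $g(t-k)$ and sum over $t$.
Squaring \eqref{eq:g} and summing over $t$ gives $r_0=(\nu^2+\mu^2)r_0+2\nu\mu r_\theta+1$, which is \eqref{eq:energy}.
In both computations the products of $\delta$ with $g$ vanish, because $g$ is zero at negative times. \hfill\qedsymbol

\end{document}
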